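# Exact Level Set Tests of Optimal Order for $\mathcal H_\infty$ Norms of Retarded Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the $\mathcal H_\infty$ norm of a stable retarded system with $n$ states and any number of state delays, the largest being $\tau$. The frequencies at which a singular value reaches a level $\xi$ are known to be given by the imaginary eigenvalues of an infinite-dimensional operator. For every $\xi>0$ that is not a singular value of the feedthrough matrix, we prove that this operator can be replaced, without error, by the Hamiltonian matrix of a delay-free approximation. The approximation depends on $\xi$ and need not be stable. Its order is $O(n(1+\tau R))$, where $R$ is an explicit bound on the crossing frequencies. For $\tau R\ge25$ this is optimal in the worst case, up to a constant factor. We also give an explicit iteration on delay-free systems of a larger but fixed order, $O(n^2(1+\tau R))$. In exact arithmetic it converges R-quadratically to the norm, given strict upper and lower bounds on the norm that exceed the feedthrough gain. Neither order depends on a tolerance or on the stability margin.

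## I. Introduction

Robustness and performance requirements on linear control systems are commonly stated as bounds on an $\mathcal H_\infty$ norm. Without delays, such a bound is decided by the imaginary eigenvalues of one Hamiltonian matrix [1], [2]. This test underlies the quadratically convergent level set methods [3], [4].

We study the transfer function
$$G(s)=C\,(sI-a(s))^{-1}B+D,\qquad a(s)=A_0+\sum_{i=1}^mA_ie^{-\tau_is}. \tag{1}$$
The matrices are real, the $A_i$ are $n\times n$, $B$ and $C$ are nonzero, and the delays are arbitrary nonnegative numbers. Throughout, the system is stable: $\det(sI-a(s))\ne0$ for $\Re s\ge0$.

Gumussoy and Michiels [5, Theorem 2.1] proved the following. If $\xi>0$ is not a singular value of $D$, then it is a singular value of $G(j\omega)$ exactly when $j\omega$ is an eigenvalue of an infinite-dimensional operator $\mathcal L_\xi$. Their method discretizes $\mathcal L_\xi$ and then corrects the predicted peaks locally, so it relies on the discretization being fine enough. It is developed further in [6], [7], and a structure-preserving Arnoldi method for the operator is given in [8].

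Rational approximation of delay systems has a well-developed convergence theory [9]. Recently Scholl [10] showed, for one delay, that the norms of the Legendre-tau approximations converge to the true norm. Such results decide a strict inequality at a sufficiently high order, which depends on the gap between $\xi$ and the norm. The subspace method of [11] converges superlinearly near a nondegenerate local maximizer, and the global certificate of [12] concerns delay-free descriptor systems. To our knowledge, no earlier result gives exact level sets, or global convergence to the norm, from delay-free approximations whose order is fixed in advance.

Section II states the main theorem. It strengthens [5, Theorem 2.1] by replacing $\mathcal L_\xi$ with the Hamiltonian matrix of a delay-free system of explicitly bounded order.

Section III introduces a family of rational approximations of $a$. In Section IV one of them is corrected so that it becomes exact at the level $\xi$. The key step is a minimum modulus lemma for matrix functions, which keeps the order linear in $n$.

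Section V presents the iteration of fixed order. It interpolates at eigenvalues of a Hamiltonian matrix, an idea due to Antoulas [13] and Sorensen [14] in passivity-preserving model reduction. It takes the next nodes from the current approximation, as in [15]. Section VI shows that the order in the main theorem is optimal, and Section VII concludes. The longer proofs are in the Appendix.

**Notation:**

| Symbol | Meaning |
|---|---|
| $\sigma_i(X)$, $\sigma_{\min}(X)$ | $i$th largest and smallest singular value |
| $\Vert X\Vert$, $X^*$ | spectral norm and conjugate transpose |
| $\langle X\rangle$ | the Hermitian matrix $\begin{bmatrix}0&X\\X^*&0\end{bmatrix}$ |
| $J$ | $\begin{bmatrix}0&I\\-I&0\end{bmatrix}$, of the appropriate size |
| $\deg$ | McMillan degree |
| $\tau$, $\alpha$, $\beta$ | $\max_i\tau_i$, $\ \sum_{i=0}^m\Vert A_i\Vert$, $\ \Vert B\Vert\,\Vert C\Vert$ |
| $\gamma$ | the $\mathcal H_\infty$ norm of $G$ |
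| $H^2(\mathbb C^p)$ | Hardy space of the unit disc |

## II. Linear Finite-Dimensional Eigenvalue Problem

Let $\xi>0$ not be a singular value of $D$, and put
$$Q_\xi=(\xi I-\langle D\rangle)^{-1},\qquad d_\xi=\|Q_\xi\|^{-1},\qquad R_\xi=\alpha+\beta/d_\xi. \tag{2}$$
For $\xi>\sigma_1(D)$ we have $d_\xi=\xi-\sigma_1(D)$.

A *model* of (1) is obtained by replacing $a$ with a real rational function $\hat a(s)=C_a(sI-A_a)^{-1}B_a$, where $A_a$ has no imaginary eigenvalues. Its transfer function $\hat G(s)=C(sI-\hat a(s))^{-1}B+D$ has the realization
$$\hat A=\begin{bmatrix}0&C_a\\B_a&A_a\end{bmatrix},\qquad \hat B=\begin{bmatrix}B\\0\end{bmatrix},\qquad \hat C=\begin{bmatrix}C&0\end{bmatrix}. \tag{3}$$
The *order* of the model is the dimension of $\hat A$, which is not required to be stable. The standard Hamiltonian matrix [2] of (3) is
$$K_\xi=\operatorname{diag}(\hat A,-\hat A^T)+J\hat WQ_\xi\hat W^T,\qquad \hat W=\operatorname{diag}(\hat C^T,\hat B). \tag{4}$$

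**Theorem 2.1.** *Let $\xi>0$ not be a singular value of $D$, and let $0<\varepsilon\le1$. There is a model of order at most*
$$c_0\,n\left(1+\tau R_\xi/\sqrt\varepsilon\right), \tag{5}$$
*where $c_0$ is an absolute constant, with the following properties.*

*(i) For every real $\omega$, the number $j\omega$ is an eigenvalue of $K_\xi$ if and only if $\xi$ is a singular value of $G(j\omega)$. Its geometric multiplicity is the multiplicity of that singular value. Its algebraic multiplicity is its order as a zero of $\det(\xi^2I-G(-s)^TG(s))$.*

*(ii) For all but finitely many $\omega$ and for all $i$, the numbers $\sigma_i(\hat G(j\omega))$ and $\sigma_i(G(j\omega))$ lie strictly on the same side of $\xi$, and*
$$\left|\frac1{\xi-\sigma_i(\hat G(j\omega))}-\frac1{\xi-\sigma_i(G(j\omega))}\right|\le\frac{\varepsilon}{d_\xi}. \tag{6}$$

**Proof.** See Section VIII.

Exactness already holds for $\varepsilon=1$, at order $O(n(1+\tau R_\xi))$. The two terms in (6) become infinite at every crossing, yet their difference stays bounded.

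Since $\mathcal L_\xi$ has finitely many imaginary eigenvalues, some matrix with these eigenvalues can always be obtained by a spectral projection, as in contour integral methods [16]. The content of Theorem 2.1 is the bound (5), together with the fact that the matrix belongs to a system approximating $G$ in the sense of (6). One model therefore gives both an exact test and an estimate of the norm.

**Corollary 2.2.** *Let $\xi>\sigma_1(D)$, take the model of Theorem 2.1, and put $\hat\gamma=\sup_\omega\sigma_1(\hat G(j\omega))$. Then $\gamma<\xi$ if and only if $K_\xi$ has no imaginary eigenvalue. If $\varepsilon|\gamma-\xi|\le d_\xi/2$, then*
$$|\hat\gamma-\gamma|\le2\varepsilon(\gamma-\xi)^2/d_\xi.$$

**Proof.** The first claim follows from (i), because $\sigma_1(G(j\omega))$ is continuous and tends to $\sigma_1(D)<\xi$.

Put $\kappa=\varepsilon/d_\xi$, $x=\sigma_1(G(j\omega))-\xi$ and $\hat x=\sigma_1(\hat G(j\omega))-\xi$. By (ii), $\hat x\le x/(1-\kappa x)$ if $\kappa x<1$, and $\hat x\ge x/(1+\kappa x)$ if $\kappa x>-1$. Both bounds increase with $x$. They differ from $x$ by at most $2\kappa x^2$ when $\kappa|x|\le1/2$. Now take suprema over $\omega$. $\square$

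The proofs use a Hermitian form of the characteristic matrix $H_\xi$ of [5]. By a scalar change of state coordinates, we assume from now on that $\|B\|=\|C\|$. With $W=\operatorname{diag}(C^T,B)$, define
$$S_\xi(s)=Z(s)-WQ_\xi W^T,\qquad Z(s)=\begin{bmatrix}0&-sI-a(-s)^T\\ sI-a(s)&0\end{bmatrix}. \tag{7}$$
The matrix $S_\xi(j\omega)$ is Hermitian. Since $\|W\|^2=\beta$,
$$|\omega|-R_\xi\le\sigma_{\min}(S_\xi(j\omega))\le\|S_\xi(j\omega)\|\le|\omega|+R_\xi. \tag{8}$$
In particular, the entire function $\det S_\xi$ has finitely many imaginary zeros. For a model, define $\hat S_\xi$ by (7) with $\hat a$ in place of $a$.

**Proposition 2.3.** *For real $\omega$, the nullity of $S_\xi(j\omega)$ is the multiplicity of $\xi$ as a singular value of $G(j\omega)$. The functions $\det S_\xi(s)$ and $\det(\xi^2I-G(-s)^TG(s))$ vanish to the same order at $j\omega$. For any model, $\hat S_\xi(j\omega)$ and $j\omega I-K_\xi$ have the same nullity, and*
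$$\det(sI-K_\xi)=\det(sI-A_a)\det(sI+A_a^T)\det\hat S_\xi(s). \tag{9}$$

**Proof.** See Section VIII.

## III. Finite-Dimensional Approximation

Replacing $G(s)$ by $G(cs)$, with $c>0$, multiplies $\tau$ by $c$ and divides $\alpha$, $\beta$ and $R_\xi$ by $c$. Models transform in the same way, and $\tau R_\xi$ is unchanged. We may therefore choose the time unit so that the relevant frequencies lie well inside the unit disc.

Let $N$ be a positive multiple of $4$ with $N\ge12\tau$. Call a real monic polynomial $w$ of degree $N$ *admissible* if its roots lie in the closed unit disc and $w(j\omega)\ge0$ for all real $\omega$. Let $p_w$ be the matrix polynomial of degree less than $N$ that interpolates $a$ at the roots of $w$, counted with multiplicity. Set
$$a_w(s)=\frac{p_w(s)}{1+4^{-N}w(s)}. \tag{10}$$

**Proposition 3.1.** *The denominator in (10) has no zeros on the imaginary axis or in the closed unit disc. Moreover,*
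$$\|a_w(j\omega)\|\le\alpha\quad(\omega\in\mathbb R),\qquad \|a(s)-a_w(s)\|\le4\alpha e^\tau4^{-N}|w(s)|\quad(|s|\le1). \tag{11}$$

**Proof.** See Section VIII.

The block companion realization of $a_w$ gives a model of order $n(N+1)$. By the first bound in (11), this model also satisfies (8), so it has no crossings at high frequencies.

## IV. Correction of the Approximation

A model is exact at the level $\xi$ if its error is small relative to $S_\xi$. The next lemma shows that a relative bound on both sides yields (6).

**Lemma 4.1.** *Fix $\omega$ such that $S=S_\xi(j\omega)$ and $j\omega I-\hat a(j\omega)$ are nonsingular. Write $\hat S_\xi(j\omega)=S+SFS$, and suppose that $\|SF\|\le1/2$. Then $\sigma_i(\hat G(j\omega))$ and $\sigma_i(G(j\omega))$ lie strictly on the same side of $\xi$, and the left side of (6) is at most $2\beta\|F\|/d_\xi^2$.*

**Proof.** See Section VIII.

The error must thus cancel the poles of $S_\xi^{-1}$, and it must be small wherever $S_\xi^{-1}$ is large. Doing this with a scalar factor, as in Section V, costs an order quadratic in $n$. The next lemma provides a matrix factor that acts only in the directions where it is needed. A square rational matrix is *inner* if it is analytic in the closed unit disc and unitary on the unit circle.

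**Lemma 4.2.** *Let $T$ be a $p\times p$ matrix function that is analytic, with $\|T\|\le1$, in the open unit disc. Suppose that $|\det T(z_0)|\ge e^{-L}$ for some $|z_0|\le1/4$. Let $E$ be a constant $p\times n$ matrix with $E^*E=I$. Then there is an $n\times n$ rational inner function $\Theta$ with*
$$\deg\Theta\le9L+3p$$
*such that $T^{-1}E\Theta$ is analytic and has norm at most $2$ on $|z|\le1/4$.*

**Proof.** See Section VIII.

The model of Theorem 2.1 is built as follows. We start from $a_w$ with $w=(1+s^2)^{N/2}$. Lemma 4.2 is applied to $S_\xi$ and to its transpose, in the variable
$$z=\varphi(s)=\frac{2s}{1-s^2}.$$
This gives two rational factors $U_i=\Theta_i\circ\varphi$. The map $\varphi$ is chosen because $|\varphi|\le1$ on the imaginary axis and $|\varphi|\ge1$ on the unit circle. Hence $U_i$ is contractive on the axis, and $U_i^{-1}$ is contractive on the circle. Split
$$f=U_2^{-1}(a-a_w)U_1^{-1}=f_-+f_+, \tag{12}$$
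where $f_-$ is the sum of the principal parts of $f$ in the unit disc. The corrected approximation is
$$\tilde a=a_w+U_2f_-U_1,\qquad \hat a(s)=\tfrac12\left(\tilde a(s)+\overline{\tilde a(\bar s)}\right). \tag{13}$$
The error $a-\tilde a=U_2f_+U_1$ then carries the required factor on each side.

## V. Algorithm

The construction (13) uses the zeros of $\det S_\xi$, so it is not by itself a method for finding them. The following iteration needs only Hermite interpolation of $a$ and standard computations on delay-free systems. We write $[\sigma]$ for the point of an interval $[\xi_l,\xi_h]$ nearest to $\sigma$, with $[\infty]=\xi_h$.

**Algorithm 5.1.**

*Input: the system data and levels $\sigma_1(D)<\xi_l<\xi_h<\infty$.*
*Output: a sequence of estimates $\xi_k$.*

Put $R=R_{\xi_l}$ and choose the time unit so that $R=1/8$. Let $N$ be the least multiple of $4$ with
$$N\ge240\,n\,(1+\tau R). \tag{14}$$
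Set $w_0=s^N$ and repeat the following for $k=0,1,\dots$

*Prediction step:*

1. Form the model $G_k$ given by $a_{w_k}$.
2. Set $\xi_k=[\sup_\omega\sigma_1(G_k(j\omega))]$.

*Correction step:*

3. Let $u_k$ be the monic polynomial whose roots, with multiplicity, are the eigenvalues of modulus at most $1/2$ of the matrix $K_{\xi_k}$ of $G_k$.
4. Set $w_{k+1}(s)=u_k(s)^2s^{N-2\deg u_k}$.

**Theorem 5.2.** *In exact arithmetic, Algorithm 5.1 is well defined and has the following properties.*

*(i) The estimates converge to $[\gamma]$. If $\xi_l<\gamma<\xi_h$, then $|\xi_k-\gamma|\le c\,\theta^{2^k}$, with constants $c$ and $\theta<1$ that depend on the input.*

*(ii) Let $\xi>0$ not be a singular value of $D$. Run the algorithm with $R=R_\xi$, and with $\xi_k=\xi$ in place of step 2. Then the sequence $w_k$ has limit points, and each of them gives a model with property (i) of Theorem 2.1.*

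**Proof.** See Section VIII.

**Remark 5.3.** No assumption is made on the peaks. There may be several of equal height, they may be flat, and the largest singular value may be multiple. The number $N$ is independent of $\xi_h$ and of the distance of the characteristic roots from the imaginary axis.

**Remark 5.4.** The order used by the algorithm exceeds that of Theorem 2.1 by a factor of order $n$. The constants in (5) and (14) are large and have not been optimized. We make no claim about behaviour in floating-point arithmetic.

**Remark 5.5.** The proofs apply unchanged to distributed delays $a(s)=\int_{[0,\tau]}e^{-st}\,dA(t)$, with $\alpha$ the total variation of the real matrix measure $dA$. Stability is used only through $\det(j\omega I-a(j\omega))\ne0$. Under that condition the results hold for $\mathcal L_\infty$ norms.

## VI. Example

For $\tau\ge5$, take
$$G(s)=g(s)I_n,\qquad g(s)=\frac1{s+2+e^{-\tau s}},\qquad \xi=\frac12.$$
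This system is stable, since $|s+2|>|e^{-\tau s}|$ for $\Re s\ge0$. Here $d_\xi=1/2$ and $R_\xi=5$.

**Proposition 6.1.** *For this system, every matrix with property (i) of Theorem 2.1 has at least $n\tau R_\xi/10$ rows. Every real, strictly proper, delay-free system with $n$ inputs and $n$ outputs that has properties (i) and (ii) has order at least $n\tau R_\xi/(120\sqrt\varepsilon)$.*

**Proof.** At $\omega=k\pi/\tau\in[0,\pi/2]$, the number $1/|g(j\omega)|$ equals $|j\omega+3|>2$ for even $k$, and $|j\omega+1|<2$ for odd $k$. Counting both signs of $\omega$, there are at least $2\lfloor\tau/2\rfloor\ge\tau/2$ crossings, each of multiplicity $n$. This proves the first claim. It also shows that the order $\nu$ in the second claim is at least $n\tau/4$, which suffices for $\varepsilon\ge1/36$.

Let $\varepsilon<1/36$ and $3\le\omega\le\varepsilon^{-1/2}$, and put $r=|j\omega+2|$. In this range $|g|<1/2$. By (ii) and continuity, $\hat G$ has no poles there, and its singular values are within $\varepsilon/2$ of $|g|$.

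At the successive points where $\tau\omega+\arctan(\omega/2)\in\pi\mathbb Z$, the value of $|g|$ is alternately $1/(r+1)$ and $1/(r-1)$. Both differ from $1/r$ by at least
$$\frac1{r(r+1)}>\frac1{2\omega^2}\ge\frac\varepsilon2.$$
So all $n$ singular values of $\Phi(s)=(s+2)\hat G(s)$ cross $1$ between any two consecutive points. The number of such intervals is at least
$$\frac{\tau(\varepsilon^{-1/2}-3)}{\pi}-2\ge\frac{\tau}{4\pi\sqrt\varepsilon}.$$
Since $\deg\Phi\le\nu$, the nonzero rational function $\det(I-\Phi(-s)^T\Phi(s))$ has at most $2\nu$ zeros. Counting both signs of $\omega$ gives $\nu\ge n\tau/(4\pi\sqrt\varepsilon)$, which implies the claim. $\square$

## VII. Conclusion

The crossings of a retarded system at a level that is not a singular value of $D$ are given exactly by the Hamiltonian matrix of a delay-free approximation. For $\tau R_\xi\ge25$, the order $n(1+\tau R_\xi/\sqrt\varepsilon)$ is sufficient and, in the worst case, necessary, up to constant factors. At a larger but still fixed order, repeated interpolation at Hamiltonian eigenvalues converges to the norm from any valid bracket. We leave open whether an equally explicit iteration exists at an order linear in $n$.

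## VIII. Appendix

**Proof of Proposition 2.3.** This is the Schur complement argument of [5], with multiplicities added. On the imaginary axis $Z$ is nonsingular, and $\langle G\rangle=\langle D\rangle+W^TZ^{-1}W$. The two Schur complements of
$$\begin{bmatrix}Z&W\\W^T&\xi I-\langle D\rangle\end{bmatrix}$$
are therefore $\xi I-\langle G\rangle$ and $S_\xi$. Writing $\operatorname{In}$ for inertia, we obtain
$$\operatorname{In}Z+\operatorname{In}(\xi I-\langle G\rangle)=\operatorname{In}(\xi I-\langle D\rangle)+\operatorname{In}S_\xi, \tag{15}$$
and also $\det Z\,\det(\xi I-\langle G\rangle)=\det(\xi I-\langle D\rangle)\det S_\xi$. The nonzero eigenvalues of $\langle G\rangle$ are the nonzero numbers $\pm\sigma_i(G)$, so the claims about $S_\xi$ follow.

Next, eliminate the diagonal blocks $sI-A_a$ and $sI+A_a^T$ from $sI-K_\xi$. The Schur complement is
$$\operatorname{diag}\left(sI-\hat a(s),\,sI+\hat a(-s)^T\right)-JWQ_\xi W^T=J\hat S_\xi(s).$$
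The eliminated blocks are nonsingular on the imaginary axis, which gives the remaining claims. $\square$

**Proof of Proposition 3.1.** On the axis the denominator is at least $1$. In the disc, $4^{-N}|w|\le2^{-N}\le1/2$.

For $\Re s\ge-1$ we have $\|a^{(N)}(s)\|\le\alpha\tau^Ne^\tau$. Since $N\ge12\tau$,
$$e^\tau\tau^N/N!\le(e^{13/12}/12)^N\le4^{-N}.$$
The Hermite–Genocchi formula now gives
$$\|a(s)-p_w(s)\|\le\alpha4^{-N}|w(s)|,\qquad \Re s\ge-1.$$
On the axis it follows that $\|p_w\|\le\alpha(1+4^{-N}w)$, which is the first bound. The second follows from
$$a-a_w=\frac{a-p_w+4^{-N}wa}{1+4^{-N}w}$$
and from $\|a\|\le\alpha e^\tau$ in the disc. $\square$

**Proof of Lemma 4.1.** The Hermitian matrices $(I+tSF)S$, $0\le t\le1$, are nonsingular. Hence $S$ and $\hat S=\hat S_\xi(j\omega)$ have the same inertia. The matrix $Z$ has $n$ positive and $n$ negative eigenvalues, and so does its counterpart for the model. Applying (15) to both systems shows that $\xi I-\langle G\rangle$ and $\xi I-\langle\hat G\rangle$ are nonsingular and have the same inertia. This proves the first claim.

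The Woodbury formula gives
$$(\xi I-\langle G\rangle)^{-1}=Q_\xi+Q_\xi W^TS^{-1}WQ_\xi,$$
and likewise for the model. Since $\hat S^{-1}-S^{-1}=-F(I+SF)^{-1}$, the two resolvents differ by at most $2\beta\|F\|/d_\xi^2$ in norm.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\langle G\rangle$. The permutation that sorts the numbers $1/(\xi-\lambda_i)$ depends only on how many $\lambda_i$ exceed $\xi$, so it is the same for the model. Weyl's inequality completes the proof. $\square$

The next lemma is a form of the classical scalar minimum modulus estimate.

**Lemma 8.1.** *Let $h$ be analytic with $|h|\le1$ in the open unit disc, and let $|h(z_0)|\ge e^{-L}$ for some $|z_0|\le1/4$. Let $u$ be the monic polynomial whose roots are the zeros of $h$ in $|z|\le1/2$, with multiplicity. Then $\deg u\le5L/2$, and $|u|\le e^{10L}|h|$ on $|z|\le1/4$.*

**Proof.** For $|\zeta|\le1/2$ and $|z|\le1/4$,
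$$\left|\frac{z-\zeta}{1-\bar\zeta z}\right|\le\frac23,\qquad |1-\bar\zeta z|\le\frac98. \tag{16}$$
Let $b$ be the Blaschke product with the same zeros as $u$. Then $|h/b|\le1$, so $e^{-L}\le(2/3)^{\deg u}$. This gives the degree bound.

The function $-\log|h/b|$ is nonnegative and harmonic in $|z|<1/2$, and it is at most $L$ at $z_0$. By Harnack's inequality it is at most $9L$ on $|z|\le1/4$. On that disc we also have $|u|\le(9/8)^{5L/2}|b|\le e^L|b|$. $\square$

**Proof of Lemma 4.2.** We use two known theorems.

- *Adamyan–Arov–Krein theorem, vector form* ([17]; [18, Chapter 4]). Consider a bounded block Hankel operator between $\ell^2$ spaces with values in separable Hilbert spaces. Its distance to the operators of rank at most $\nu$ equals its distance to the block Hankel operators of rank at most $\nu$.
- *Beurling–Lax theorem, finite codimension* (see [18]). A closed subspace of $H^2(\mathbb C^n)$ that has codimension $\nu<\infty$ and is invariant under multiplication by $z$ equals $\Theta H^2(\mathbb C^n)$, where $\Theta$ is an $n\times n$ rational inner function of degree $\nu$.

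The passage from singular values to shift-invariant subspaces in Step 2 is in the spirit of [19].

Choose $r\in[1/3,1/2]$ such that $\det T\ne0$ on $|z|=r$. Let $L^2_r$ be the space of square integrable $\mathbb C^p$-valued functions on that circle, with normalized arc length. Define
$$X:H^2(\mathbb C^p)\to L^2_r,\qquad Xf=T^{-1}f.$$
This operator is Hilbert–Schmidt because $r<1$. So $Y=X^*X$ is of trace class.

*Step 1: few singular values of $X$ are large.* Let $V$ be multiplication by $(z-z_0)/(1-\bar z_0z)$, which is an isometry of $H^2(\mathbb C^p)$. By (16),
$$V^*YV\le\tfrac49Y.$$
The orthogonal complement of the range of $V$ consists of the functions $kc$, where $c\in\mathbb C^p$ and $k(z)=\sqrt{1-|z_0|^2}/(1-\bar z_0z)$. The function $k$ has norm $1$. Let $\Sigma$ be the $p\times p$ Schur complement of $I+Y$ on this subspace. Then
$$\det(I+Y)=\det\Sigma\,\det(I+V^*YV),$$
$$c^*\Sigma c=\min\left\{\|f\|^2+\|Xf\|^2:\ f(z_0)=k(z_0)c\right\}.$$
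Insert $f=kT\,T(z_0)^{-1}c$, for which $Xf=kT(z_0)^{-1}c$. Both $f$ and $Xf$ have norm at most $\|T(z_0)^{-1}c\|$. Hence $\det\Sigma\le2^pe^{2L}$. In terms of the singular values $s_i$ of $X$, we obtain
$$\prod_i\frac{1+s_i^2}{1+\frac49s_i^2}\le2^pe^{2L}.$$
Every factor is at least $1$, and those with $s_i\ge1$ are at least $18/13$. So the number $\nu$ of singular values $s_i\ge1$ satisfies
$$\nu\le\frac{2L+p\log2}{\log(18/13)}\le6.5L+3p.$$

*Step 2: an invariant subspace on which $X$ is small.* Define $\Gamma:H^2(\mathbb C^n)\to\ell^2(L^2_r)$ by
$$(\Gamma f)_l=\sqrt{1-r^2}\;X(z^lEf),\qquad l\ge0.$$
This is a block Hankel operator in the Taylor coefficients of $f$, and $\|\Gamma f\|=\|XEf\|$. It therefore has at most $\nu$ singular values that are at least $1$.

By the first cited theorem, there is a block Hankel operator $\Gamma'$ of rank at most $\nu$ with $\|\Gamma-\Gamma'\|\le1$. Its kernel $\mathcal M_1$ is invariant under multiplication by $z$ and has codimension at most $\nu$. On $\mathcal M_1$ we have $\|XEf\|\le\|f\|$.

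*Step 3: removal of the poles.* Let $\mathcal M_0$ consist of those $f\in H^2(\mathbb C^n)$ for which $T^{-1}Ef$ is analytic in $|z|<r$. This subspace is closed and invariant. By the local Smith form, its codimension is at most the number of zeros of $\det T$ in $|z|<r$. By Lemma 8.1, that number is at most $5L/2$.

The second cited theorem gives $\mathcal M_0\cap\mathcal M_1=\Theta H^2(\mathbb C^n)$ with $\deg\Theta\le9L+3p$. For a unit vector $c$, the function $T^{-1}E\Theta c$ is analytic on $|z|\le r$ and has norm at most $1$ in $L^2_r$. By the Cauchy–Schwarz inequality applied to its Taylor series, its values on $|z|\le1/4$ have norm at most $(1-9/16)^{-1/2}<2$. $\square$

**Proof of Theorem 2.1.** Write $S=S_\xi$, and choose the time unit so that $R=R_\xi=\sqrt\varepsilon/64$. In this unit, the largest delay $\tau$ equals the invariant quantity $64\tau R_\xi/\sqrt\varepsilon$.

*Step 1: the initial approximation.* Let $N$ be the least positive multiple of $4$ with $N\ge12\tau$. The polynomial $w=(1+s^2)^{N/2}$ is admissible. For $|s|\le1$, (11) gives
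$$\|a(s)-a_w(s)\|\le2\alpha\left(e^{1/12}2^{-3/2}\right)^N|1+s^2|\le\tfrac14R\,|1+s^2|. \tag{17}$$

*Step 2: the factors.* The function $\varphi$ maps the open unit disc conformally onto $\mathbb C\setminus\{jy:y\in\mathbb R,\ |y|\ge1\}$, which contains that disc. Also $\|S(s)\|\le2e^\tau$ for $|s|\le1$. Hence
$$T=\frac{S\circ\varphi^{-1}}{2e^\tau}$$
is analytic and contractive in the disc.

For $|\omega|\le1/8$ we have $|\varphi(j\omega)|\le1/4$, and (8) gives $\sigma_{\min}(S(j/8))\ge7/64$. So Lemma 4.2 applies with $p=2n$, $z_0=\varphi(j/8)$ and $L=2n(\tau+3)$.

Let $E_1=[I\ \ 0]^T$ and $E_2=[0\ \ I]^T$. Apply the lemma to $(T,E_2)$ to obtain $\Theta_2$, and to $(T^T,E_1)$ to obtain $\Theta_1^T$. Both have degree at most $\ell=n(18\tau+60)$. The functions $U_i=\Theta_i\circ\varphi$ have degree at most $2\ell$, and
$$\|S^{-1}E_2U_2\|\le1,\qquad\|U_1E_1^TS^{-1}\|\le1\qquad(s=j\omega,\ |\omega|\le1/8). \tag{18}$$
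They are contractive on the imaginary axis. Since $\Theta_i(z)^{-1}=\Theta_i(1/\bar z)^*$, their inverses are analytic and contractive on the unit circle.

*Step 3: the correction.* Define $f$, $f_\pm$, $\tilde a$ and $\hat a$ by (12) and (13). The integral
$$\frac1{2\pi j}\oint_{|\zeta|=1}\frac{f(\zeta)}{\zeta-s}\,d\zeta$$
equals $f_+(s)$ for $|s|<1$ and $-f_-(s)$ for $|s|>1$. On the circle, $|1+\zeta^2|=2|\Re\zeta|\le2|\zeta-j\omega|$ for every real $\omega$. Together with (17), this gives
$$\|f_+(j\omega)\|\le R/2\quad(|\omega|<1),\qquad\|f_-(j\omega)\|\le R/2\quad(|\omega|>1). \tag{19}$$
For $|\omega|<1$ use $a-\tilde a=U_2f_+U_1$, and for $|\omega|>1$ use (11) and (13). In both cases $\|a-\tilde a\|\le3R$. So the rational function $\tilde a$ has no poles on the axis. The same holds for $\hat a$, and
$$\|a(j\omega)-\hat a(j\omega)\|\le3R\qquad(\omega\in\mathbb R). \tag{20}$$

The function $\hat a$ is real and strictly proper. Since $a-a_w$ is analytic in the disc, $\deg f_-\le4\ell$, and so $\deg\tilde a\le nN+8\ell$. A minimal realization of $\hat a$ gives a model of order at most
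$$n+2(nN+8\ell)\le n(969+312\tau).$$
This is (5) with $c_0=2\cdot10^4$.

*Step 4: the relative error.* At frequencies where $S(j\omega)$ is nonsingular, put $F=S^{-1}(\hat S-S)S^{-1}$. By (7),
$$F=P+P^*,\qquad P=S^{-1}E_2(a-\hat a)E_1^TS^{-1}.$$
Define $\tilde P$ in the same way from $\tilde a$. Since $a$ and $S$ are real, $P(j\omega)$ is the average of $\tilde P(j\omega)$ and $\overline{\tilde P(-j\omega)}$.

For $|\omega|\le1/8$, (18) and (19) give $\|\tilde P\|\le R/2$. Hence $\|F\|\le R$, and $\|SF\|\le R$ by (8). For $|\omega|>1/8$, (8) gives $\|S^{-1}\|\le64/7$. By (20), $\|SF\|\le3/7$ and $\|F\|\le252R$. In both cases,
$$\|SF\|\le\frac12,\qquad\frac{2\beta\|F\|}{d_\xi^2}\le\frac{504R^2}{d_\xi}\le\frac\varepsilon{d_\xi}.$$
The matrix $j\omega I-\hat a(j\omega)$ is singular at only finitely many frequencies, so Lemma 4.1 proves (ii).

Finally, $\hat S=(I+SF)S$ implies $\|(\hat S-S)v\|\le\frac12\|Sv\|$ for every vector $v$. By continuity, this holds at every frequency. Thus $S(j\omega)$ and $\hat S(j\omega)$ have the same kernel. The ratio $\det\hat S/\det S=\det(I+SF)$ is bounded, and bounded away from zero, along the axis. So the two determinants vanish to the same order at each imaginary point. Proposition 2.3 gives (i). $\square$

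**Proof of Theorem 5.2.** In both versions of the algorithm, $R_{\xi_k}\le R=1/8$. Put $L=2n(\tau+\log16)$. Then (14) implies $N\ge15L$ and $N\ge12\tau$. Let $S^{(k)}$ be the matrix $\hat S_{\xi_k}$ of the model $G_k$.

*Step 1: the algorithm is well defined.* The polynomial $w_0$ is admissible. Suppose that $w_k$ is. By (11), $\|S^{(k)}\|\le2e^\tau$ in the unit disc, and $\sigma_{\min}(S^{(k)}(j/4))\ge1/8$. So Lemma 8.1 applies to
$$h_k=\det\left(S^{(k)}/(2e^\tau)\right).$$
By (9) and Proposition 3.1, the zeros of $h_k$ in $|s|\le1/2$ are the roots of $u_k$. Hence $2\deg u_k\le5L\le N$.

The characteristic polynomial of a real Hamiltonian matrix is real and even, and so is $u_k$. Thus $u_k(j\omega)$ is real and $4$ divides $N-2\deg u_k$. It follows that $w_{k+1}$ is admissible.

*Step 2: a recursion at each frequency.* For $|\omega|\le1/4$, put
$$e_k=\|a(j\omega)-a_{w_k}(j\omega)\|,\qquad\rho_k=\sigma_{\min}(S_{\xi_k}(j\omega)).$$
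Both numbers are at most $1$. We have $|h_k|\le\sigma_{\min}(S^{(k)})/(2e^\tau)\le(\rho_k+e_k)/(2e^\tau)$. By (11), Lemma 8.1 and $N\ge15L$,
$$e_{k+1}\le4\alpha e^\tau4^{-N}e^{20L}|h_k|^2\le\frac{(\rho_k+e_k)^2}{16}.$$
Thus $e_{k+1}/4\le\max(\rho_k/4,e_k/4)^2$. By induction,
$$\frac{e_k}4\le\max\left\{4^{-2^k},\ \max_{i<k}\left(\frac{\rho_i}4\right)^{2^{k-i}}\right\}. \tag{21}$$

*Step 3: proof of (ii).* The admissible polynomials form a compact set, and $a_w$ depends continuously on $w$. At a limit point $w$, (21) gives
$$\|a-a_w\|\le\tfrac14\sigma_{\min}(S_\xi)^2\qquad(s=j\omega,\ |\omega|\le1/4).$$
The last paragraph of the proof of Theorem 2.1 therefore applies on this band. For $|\omega|>1/8$, both $S_\xi$ and $\hat S_\xi$ are nonsingular by (8) and (11). This proves (ii).

*Step 4: a recursion for the levels.* Write $d_l=d_{\xi_l}$, and use the nonincreasing Lipschitz function
$$\psi(\sigma)=\frac{d_l}{[\sigma]-\sigma_1(D)}\in(0,1].$$
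Put $y=\psi(\sigma_1(G(j\omega)))$ and $y_k=\psi(\sigma_1(G_k(j\omega)))$. Their infima over $\omega$ are $t_*=\psi(\gamma)$ and $t_k=\psi(\xi_k)$. Let
$$x_k=|t_k-t_*|,\qquad v=y-t_*\ge0.$$
For $|\omega|>1/4$, both largest singular values are at most $\sigma_1(D)+\beta/(|\omega|-\alpha)\le\xi_l$. So $y=y_k=1$ there.

Fix $k$ and $|\omega|\le1/4$. Exclude the finitely many frequencies at which $j\omega I-a_{w_k}(j\omega)$ is singular or some $\rho_i$ with $i<k$ vanishes.

If the first term attains the maximum in (21), then $|y_k-y|\le c_14^{-2^k}$, with $c_1$ independent of $k$ and $\omega$. For large $k$ this holds because $(j\omega I-a(j\omega))^{-1}$ is bounded on the band. For the remaining $k$ we enlarge $c_1$.

Otherwise, there is an $i<k$ such that
$$e_k\le\mu\rho_i^2,\qquad\mu=\tfrac14(\rho_i/4)^{2^{k-i}-2}\le\tfrac14.$$
Lemma 4.1 then applies at the level $\xi_i$, with $\|F\|\le\mu$. The two largest singular values lie on the same side of $\xi_i$. If $\xi_i$ is the endpoint of $[\xi_l,\xi_h]$ on that side, then $y_k=y$. If not, the bound of the lemma persists when each singular value $\sigma$ is replaced by $[\sigma]$, because $1/(\xi_i-\sigma)$ is monotone on each side of $\xi_i$. Now
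$$\frac1{\psi(\sigma)-t_i}=\frac{d_{\xi_i}^2}{d_l}\cdot\frac1{\xi_i-[\sigma]}-\frac{d_{\xi_i}}{d_l},$$
so that
$$\left|\frac1{y_k-t_i}-\frac1{y-t_i}\right|\le\frac{2\beta\mu}{d_l}\le\frac\mu4.$$
Since $|y-t_i|\le1$, this implies $|y_k-t_i|\le\frac43|y-t_i|$. Consequently
$$|y_k-y|\le\frac\mu3(y-t_i)^2\le\frac\mu3(v+x_i)^2.$$
If $v\ge x_i$, the right side is at most $v$. If $v<x_i$, it is at most $\frac13x_i^2(\rho_i/4)^{2^{k-i}-2}$.

We always have $\rho_i/4\le1/4$. If $\xi_l<\gamma<\xi_h$ and $v<x_i$, we claim that also
$$\rho_i\le c_2x_i,\qquad c_2=2/(1-t_*).$$
Indeed, let $\sigma=\sigma_1(G(j\omega))$. If $\sigma\ge\xi_l$, then $S_\sigma(j\omega)$ is singular, and
$$\rho_i\le\beta\|Q_{\xi_i}-Q_\sigma\|=\frac\beta{d_l}|t_i-y|\le2x_i.$$
If $\sigma<\xi_l$, then $x_i>v=1-t_*$, and $\rho_i\le1\le c_2x_i$.

Set $q_i=\min(1/4,c_2x_i)$ if $\xi_l<\gamma<\xi_h$, and $q_i=1/4$ otherwise. We have shown that $|y_k-y|\le v+r_k$ at all but finitely many frequencies, where
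$$r_k=\max\left\{c_14^{-2^k},\ \max_{i<k}\tfrac13x_i^2q_i^{\,2^{k-i}-2}\right\}. \tag{22}$$
Thus $t_*-r_k\le y_k\le t_*+2v+r_k$. Taking infima over $\omega$ gives $x_k\le r_k$.

*Step 5: convergence.* Let $\bar x=\limsup x_k\le1$, and fix $l\ge1$. In (22), the terms with $k-i\le l$ are at most $x_i/3$, and those with $k-i>l$ are at most $4^{2-2^l}$. Hence $\bar x\le\max(\bar x/3,\,4^{2-2^l})$ for every $l$, so $\bar x=0$. Since $\psi$ is bi-Lipschitz on $[\xi_l,\xi_h]$, we get $\xi_k\to[\gamma]$.

Now let $\xi_l<\gamma<\xi_h$ and put $z_k=c_2x_k$. Choose $k_0$ such that $z_i\le1/2$ for $i\ge k_0$. After multiplication by $c_2$, the first term of (22) and the terms with $i<k_0$ are at most $\theta_0^{2^k}$ for all $k\ge k_1$, with suitable $\theta_0<1$ and $k_1>k_0$. Therefore
$$z_k\le\max\left\{\theta_0^{2^k},\ \max_{k_0\le i<k}z_i^{2^{k-i}}\right\},\qquad k\ge k_1.$$
Choose $\theta\in[\theta_0,1)$ such that $z_i\le\theta^{2^i}$ for $k_0\le i<k_1$. By induction, $z_k\le\theta^{2^k}$ for all $k\ge k_0$. This proves (i). $\square$
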